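\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,pifont}
\newcommand{\HH}{\mathcal H}
\newcommand{\RR}{\mathbb R}
\newcommand{\MM}{\mathbb M}
\newcommand{\II}{\mathbb I}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\dom}{\mathrm{dom}\,}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\Ot}{\widetilde O}
\newcommand{\xt}{\widetilde x}
\newcommand{\ut}{\widetilde u}
\newcommand{\xh}{\widehat x}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}[section]
\newtheorem{algorithm}{Algorithm}[section]

\title{Simultaneous quadratic extensions: acceleration at the local curvature for data terms with monotone curvature}
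\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the minimization of $f(x)+\sum_i\psi_i(\scal{a_i}{x})$ in finite dimension, where $f$ is convex with a computable proximity operator. Each $\psi_i$ is convex, with a second derivative which decreases to zero, or decreases and then increases. Such data terms may be singular, as for Poisson noise. A quadratic extension makes them smooth by capping each $\psi_i''$ at a level $\theta_i$, but suitable caps depend on the unknown solution. We show that the caps need not be chosen. Given $\beta>0$, the norms $\|a_i\|$ and a bound $D$ on the distance to a solution, a randomized nested algorithm finds a point at which \emph{every} extended criterion with $\sum_i\theta_ia_ia_i^\top\preceq\beta\,\Id$ exceeds the original minimum by at most $\varepsilon$. It uses $O(1+D\sqrt{\beta/\varepsilon})$ proximal steps and matrix-vector products, up to logarithmic factors. Consequently, the original problem is solved at this cost with $\beta$ the largest norm of the Hessian of the data term on the $2\varepsilon$-sublevel set. This constant need not be known, and no preliminary phase depends on a global Lipschitz constant. For Poisson data, if the intensities are nonnegative on the domain of $f$ and positive at the starting point, the Hessian at the minimizer is enough. Linear constraints, $\ell^p$ regression and linear systems are also treated. The results are theoretical, and the logarithmic factors are large.
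\end{abstract}

\section{Introduction}

Variational image recovery commonly leads to the sum of a convex prior and a data term which acts separately on each observation. When the noise is Poisson, or has a signal-dependent variance, the curvature of the data term becomes infinite at the boundary of its domain. The usual guarantees for forward-backward methods are then lost, even though the curvature at the solution may be moderate.

Let $\HH=\RR^K$ and let $\Gamma_0(\HH)$ be the class of proper lower semicontinuous convex functions on $\HH$. We study the following:

\begin{problem}\label{pb}
Let $f\in\Gamma_0(\HH)$. Let $a_1,\ldots,a_N$, with $N\ge2$, be nonzero vectors of $\HH$ forming the rows of a matrix $A$, and let $\psi_1,\ldots,\psi_N\in\Gamma_0(\RR)$.
\[
\text{Find}\quad\min_{x\in\HH}h(x),\qquad\text{where}\quad h=f+g,\quad g(x)=\sum_{i=1}^N\psi_i(\scal{a_i}{x}).
\]
\end{problem}

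The function $f$ may include the indicator function $\iota_C$ of a closed convex set. It is handled through its proximity operator, $\prox_{\gamma f}x=\arg\min_y\gamma f(y)+\frac12\|y-x\|^2$. The entries of $A$ may have any sign, as happens with frame representations.

Chaux, Pesquet and Pustelnik \cite{CPP} considered functions $\psi_i$ whose second derivatives are decreasing. They replaced each $\psi_i$ by a parabola where $\psi_i''$ exceeds a common level $\theta$. This \emph{quadratic extension} is a minorant of $g$ with a $\theta\|A\|^2$-Lipschitz gradient. Under suitable assumptions, they proved that it preserves the minimizer once $\theta$ is large enough. The threshold is unknown and large values slow the iterations, so that $\theta$ was left to be tuned. Related extensions with fixed thresholds are still in use \cite{YKY}. Ideally, each $\psi_i''$ would be capped at its own value at the solution $\xt$. The accelerated forward-backward method \cite{BT} would then run with the constant $\|\nabla^2g(\xt)\|$ from its first iteration. This choice, however, presupposes $\xt$.

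Several later approaches exploit local curvature. Backtracking and adaptive step-sizes \cite{BT,MM,LL} yield bounds in terms of the curvature met along the trajectory. The analysis of Fox, Mishkin, Vaswani and Schmidt \cite{FMVS} uses the Lipschitz constant on a sublevel set, after a first phase governed by the global constant. Accelerated bounds for $(L_0,L_1)$-smooth functions have an additional term which is a power of $L_1$ times the initial distance \cite{Van}. Self-concordance \cite{TKC} and Bregman distances \cite{BBT} accommodate singular terms, but these works do not provide accelerated global rates. For nonnegative matrices and particular priors, there are also bounds in non-Euclidean geometries \cite{Zhao,CMP,DK}, which are not comparable with ours. The work closest to ours in technique concerns the reweighting of rows in least squares problems, either once and for all \cite{JLMSST} or at each iteration \cite{KLLST}.

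The goal of this paper is to attain the ideal rate, up to logarithmic factors, without knowing the caps. Let $g_\theta$ be the extension with caps $\theta=(\theta_i)_{1\le i\le N}$, and let $\|x_0-\xt\|\le D$. Our main result, Theorem~\ref{th:main}, provides with high probability a single point $\xh$ such that
\[
f(\xh)+g_\theta(\xh)\le h(\xt)+\varepsilon
\qquad\text{for every $\theta$ with }\ \sum_i\theta_ia_ia_i^\top\preceq\beta\,\Id .
\]
The cost is $\Ot(1+D\sqrt{\beta/\varepsilon})$ evaluations of $\prox_{\gamma f}$ and products with $A$ and $A^\top$. Here $\Ot$ hides logarithmic factors, specified in Section~\ref{sec:algo}. The behaviour of $g$ far from the solution enters only through these factors. Throughout, arithmetic and proximity operators are exact, and $D$ and the norms $\|a_i\|$ are known.

In Section~\ref{sec:tools}, we decompose quadratic extensions into nonnegative layers and prove a descent inequality. Section~\ref{sec:inner} describes an inner loop which assigns weights to the layers. In Section~\ref{sec:algo}, this loop is inserted in an accelerated forward-backward iteration and the main theorem is proved. Section~\ref{sec:appli} derives bounds which involve only local curvature, in particular for the two noise models of \cite{CPP}.

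\section{Some properties of quadratic extensions}\label{sec:tools}

\subsection{Scales of extensions}

\begin{definition}\label{def:scale}
A \emph{scale of extensions} of $\psi\in\Gamma_0(\RR)$ is a family $(\psi_\theta)_{\theta>0}$ of differentiable convex functions from $\RR$ to $\RR$ such that:
\begin{enumerate}
\item $\psi_\theta\le\psi$, and $\psi_\theta'$ is $\theta$-Lipschitz continuous;
\item if $\theta_1<\theta_2$, then $\psi_{\theta_2}-\psi_{\theta_1}$ is convex and nonnegative.
\end{enumerate}
\end{definition}

The main examples come from the following condition.

\begin{assumption}\label{as:psi}
The domain of $\psi\in\Gamma_0(\RR)$ is an open interval on which $\psi$ is twice continuously differentiable, and one of the following holds:
\begin{enumerate}
\item $\dom\psi$ is unbounded above, and $\psi''$ is nonincreasing with limit $0$ at $+\infty$;
\item for some $\upsilon_0\in\dom\psi$, $\psi''$ is nonincreasing to the left of $\upsilon_0$ and nondecreasing to its right.
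\end{enumerate}
We set $\psi''=+\infty$ outside $\dom\psi$.
\end{assumption}

Case (i) contains the singular data terms of \cite[Assumption~5.1]{CPP} and the exponential loss. Case (ii) contains $|\cdot|^p$ for $p\ge2$ and the two-sided logarithmic barrier. Part (i) of the next result is the construction of \cite{CPP}, with the parabola continued over the whole half-line.

\begin{proposition}\label{p:scale}\
\begin{enumerate}
\item Under Assumption~\ref{as:psi}, $\psi$ has a scale of extensions with $\psi_\theta''=\min\{\psi'',\theta\}$ almost everywhere. If $\psi''(\upsilon)\le\theta$, then $\psi_\theta$ and $\psi$ have the same value and derivative at $\upsilon$.
\item If $\psi=\iota_C$, where $C$ is a nonempty closed interval with distance function $d_C$, then $\psi_\theta=\theta d_C^2/2$ is a scale of extensions.
\end{enumerate}
\end{proposition}

\begin{proof}
(i): Integrate $\min\{\psi'',\theta\}$ twice, matching the value and derivative of $\psi$ at an anchor point. In case (ii) of the assumption, the anchor is $\upsilon_0$. In case (i), it is any point of the half-line $\{\psi''\le\theta\}$. The two functions then coincide on that half-line, so that the choice does not matter.

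For $\theta_1<\theta_2$, a common anchor can be used. Both $\psi_{\theta_2}-\psi_{\theta_1}$ and $\psi-\psi_{\theta_2}$ are convex and vanish to first order at the anchor. They are therefore nonnegative. Finally, if $\psi''(\upsilon)\le\theta$, then $\psi''\le\theta$ between $\upsilon$ and the anchor, which gives the last assertion.

(ii): The function $d_C^2/2$ is convex and nonnegative, vanishes on $C$, and has a $1$-Lipschitz derivative.
\end{proof}

From now on, each $\psi_i$ comes with a scale $(\psi_{i,\theta})_{\theta>0}$ whose members and their derivatives can be evaluated. For $\theta\in\,]0,+\infty[^N$, let $g_\theta=\sum_i\psi_{i,\theta_i}(\scal{a_i}{\cdot})$. For $\beta>0$, define
\begin{equation}\label{e:hbeta}
\Theta_\beta=\Big\{\theta\in\,]0,+\infty[^N\ \Big|\ \sum_i\theta_ia_ia_i^\top\preceq\beta\,\Id\Big\},
\qquad h_\beta=f+\sup_{\theta\in\Theta_\beta}g_\theta .
\end{equation}
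The function $h_\beta$ is convex and $h_\beta\le h$.

\subsection{Decomposition into layers}

Fix $\beta>0$. Set $J=\lceil\log_2N\rceil$ and
\[
\theta_{i,l}=\frac{2^l\beta}{N\|a_i\|^2}\quad(0\le l\le J),\qquad
g_0=\sum_i\psi_{i,\theta_{i,0}}(\scal{a_i}{\cdot}).
\]
With each $m=(i,l)\in\MM=\{1,\ldots,N\}\times\{1,\ldots,J\}$ we associate a \emph{layer} $e_m$, a vector $b_m$ and a quadratic form $\rho_m$:
\[
e_m=(\psi_{i,\theta_{i,l}}-\psi_{i,\theta_{i,l-1}})(\scal{a_i}{\cdot}),\qquad
b_m=\sqrt{\frac{\theta_{i,l}}{4\beta}}\,a_i,\qquad
\rho_m(d)=2\beta\scal{b_m}{d}^2 .
\]
Let $\Delta=\sum_me_m$, which is finite everywhere. A set $S\subset\MM$ is called \emph{admissible} if $\sum_{m\in S}b_mb_m^\top\preceq\Id$.

\begin{proposition}\label{p:layers}\
\begin{enumerate}
\item The gradient of $g_0$ is $\beta$-Lipschitz continuous. Each $e_m$ is convex and nonnegative, $g_0+\Delta\le g$, and $\sum_m\|b_m\|^2\le N$.
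\item For all $y,d\in\HH$ and $m\in\MM$, the number $s=\scal{\nabla e_m(y)}{d}$ satisfies
\[
e_m(y+d)\le e_m(y)+s+\rho_m(d),\qquad s^2\le4e_m(y)\rho_m(d).
\]
In particular, $\Delta(y+d)\le2\Delta(y)+4N\beta\|d\|^2$.
\item For every $\theta\in\Theta_\beta$, there is an admissible $S$ such that $g_\theta\le g_0+\sum_{m\in S}e_m$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i): We have $\sum_i\theta_{i,0}\|a_i\|^2=\beta$ and $\sum_m\|b_m\|^2=\sum_{l=1}^J2^l/4<2^{J-1}<N$. The other claims follow from Definition~\ref{def:scale}, since the sum over $l$ telescopes.

(ii): Let $\varphi=\psi_{i,\theta_{i,l}}-\psi_{i,\theta_{i,l-1}}$. Its derivative is nondecreasing, with increments at most those of $\psi_{i,\theta_{i,l}}'$. Hence $\varphi'$ is $\theta_{i,l}$-Lipschitz. As $\rho_m(d)=\theta_{i,l}\scal{a_i}{d}^2/2$, the first inequality follows. Applying it to $td$ gives $e_m(y)+ts+t^2\rho_m(d)\ge0$ for all $t\in\RR$, which yields the second one. Thus $e_m(y+d)\le2e_m(y)+2\rho_m(d)$, and it remains to sum over $m$.

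(iii): Since $\theta_i\|a_i\|^2\le\beta$, we have $\theta_i\le\theta_{i,J}$. Let $l_i$ be the least $l$ with $\theta_{i,l}\ge\theta_i$, and let $S=\{(i,l)\mid1\le l\le l_i\}$. Then $g_\theta\le g_0+\sum_Se_m$. Moreover $\sum_{l=1}^{l_i}\theta_{i,l}\le4\theta_i$, so that $S$ is admissible.
\end{proof}

\subsection{A descent inequality}

To control all admissible sets at once, we give each layer an \emph{allowance} $p_m\ge0$ and count, roughly, only the part of $e_m$ above $p_m$. An admissible set can lose in this way at most
\[
\sigma(p)=\max_{S\text{ admissible}}\ \sum_{m\in S}p_m .
\]
The function $\sigma$ is nondecreasing and sublinear. By the definition of admissibility, for every $d\in\HH$ and every positive semidefinite matrix $Y$,
\begin{equation}\label{e:sigma}
\sigma\big((\rho_m(d))_m\big)\le2\beta\|d\|^2,\qquad
\sigma\big((\scal{b_m}{Yb_m})_m\big)\le\tr Y .
\end{equation}
Set $q=\lceil\log_2(5N)\rceil$. In place of $\max\{e-p,0\}$, we use
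\begin{equation}\label{e:eta}
\eta(e,p)=\max_{\lambda\in[0,1]}\big(\lambda e-\lambda^{1+1/q}p\big)\qquad(e\ge0,\ p\ge0).
\end{equation}
When $p>0$, the maximum is attained at $\lambda=\min\{1,qe/((q+1)p)\}^q$. The use of an exponent close to $1$ is a classical device, as in the approximation of $\ell^\infty$ by $\ell^{\log N}$.

\begin{proposition}\label{p:eta}\
\begin{enumerate}
\item For all $x\in\HH$ and $p\in[0,+\infty[^{\MM}$,
\[
h_\beta(x)\le f(x)+g_0(x)+\sum_m\eta(e_m(x),p_m)+\sigma(p).
\]
\item Let $e,e',p,\rho\ge0$ and $s\in\RR$ satisfy $e'\le e+s+\rho$ and $s^2\le4e\rho$. Let $\lambda$ attain the maximum in $\eta(e,p)$, and set $w=\lambda^{1+1/q}$. Then
\[
\eta(e',p+6q\rho)\le\lambda(e+s)-wp+q\rho\,(4w+5\cdot2^{-q}).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(i): The choices $\lambda=0$ and $\lambda=1$ give $\eta(e,p)\ge\max\{e-p,0\}$. Now use Proposition~\ref{p:layers}(iii).

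(ii): Let $F(t)=te-t^{1+1/q}p$. Fix $\lambda'\in[0,1]$ and set $\overline\lambda=\max\{\lambda,\lambda'\}$. We first show that
\begin{equation}\label{e:cross}
F(\lambda')+\lambda's\le F(\lambda)+\lambda s+2q\overline\lambda\rho .
\end{equation}
If $e=0$, then $s=0$ and this is clear. If $e>0$, then $\lambda>0$ and $(1+1/q)\lambda^{1/q}p\le e$, with equality unless $\lambda=1$. Hence $F'(t)\ge e(1-(t/\lambda)^{1/q})$ for $t\le\lambda$, and equality holds for $\lambda<t\le1$. On $]0,\overline\lambda]$, the derivative of $t\mapsto(t/\lambda)^{1/q}$ is at least $1/(q\overline\lambda)$. Integrating between $\lambda$ and $\lambda'$, we get
\[
F(\lambda)-F(\lambda')\ge\frac{e(\lambda'-\lambda)^2}{2q\overline\lambda}.
\]
Inequality \eqref{e:cross} follows, because
\[
(\lambda'-\lambda)s\le2|\lambda'-\lambda|\sqrt{e\rho}\le\frac{e(\lambda'-\lambda)^2}{2q\overline\lambda}+2q\overline\lambda\rho .
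\]
Using \eqref{e:cross} and $\overline\lambda\le\lambda+\lambda'$, we obtain
\[
\lambda'e'-(\lambda')^{1+1/q}(p+6q\rho)\le F(\lambda)+\lambda s+q\rho\big(2\lambda+3\lambda'-6(\lambda')^{1+1/q}\big).
\]
Every $t\in[0,1]$ satisfies $t\le2t^{1+1/q}+2^{-q}$, as is seen by comparing $t$ with $2^{-q}$. The last parenthesis is thus at most $4w+5\cdot2^{-q}$. Maximizing over $\lambda'$ ends the proof.
\end{proof}

The remainder in (ii) involves only the weight $w$ \emph{before} the step. Layers which become active during a step $d$ are absorbed by the extra allowances $6q\rho_m(d)$. By \eqref{e:sigma}, these cost at most $12q\beta\|d\|^2$, however many such layers there are.

\section{Iterative computation of the weights}\label{sec:inner}

Before each step, the allowances must be raised so that $\sum_mw_mb_mb_m^\top$ has a small norm. The increase $\pi$ must also pay for itself, in the sense that $\sigma(\pi)$ is essentially at most $\scal{w}{\pi}$.

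\subsection{Parameters}

Let $x_0\in\HH$, $D>0$, $\varepsilon>0$ and a failure probability $\delta\in\,]0,1[$ be given. Set
\begin{equation}\label{e:param}
\begin{gathered}
E=2\Delta(x_0)+16N\beta D^2,\qquad Q=2+E/\varepsilon,\qquad \ell=\lceil18+4\ln(NKQ)\rceil,\\
R=q\ell,\qquad \zeta=2KE\exp(-\ell),\qquad \kappa=\frac{\zeta}{4RK},\\
L=130\,q^2\ell^2\beta,\qquad \overline n=\big\lceil2D\sqrt{L/\varepsilon}\,\big\rceil,\qquad k=\lceil32\ln(2NR\overline n/\delta)\rceil .
\end{gathered}
\end{equation}
We have $q\le\ell$ and $\beta D^2/\varepsilon\le Q/32$, whence $\overline n\le5\ell^2Q$. In addition, $\exp(\ell/2)\ge20\ell^2$ and $\exp(\ell/2)\ge KQ^2$. Therefore
\begin{equation}\label{e:nzeta}
\overline n\,\zeta\le10\,\ell^2KQ^2\exp(-\ell)\,\varepsilon\le\varepsilon/2 .
\end{equation}
Let $\mathcal T(t)=\sum_{r=0}^{5\ell}(t/2)^r/r!$. The quantity $\exp(-t/2)\mathcal T(t)$ is the probability that a Poisson variable with mean $t/2$ is at most $5\ell$. By Markov's inequality,
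\begin{equation}\label{e:taylor}
(\forall t\in[0,\ell])\qquad0.81\exp(t)\le\mathcal T(t)^2\le\exp(t).
\end{equation}

\subsection{Algorithm}

The loop below can be read as an ascending auction. The weights grow geometrically, and each one stops when the price of its direction becomes too high. Geometric growth against exponential prices comes from parallel packing algorithms \cite{LN,PTZ}. The comparison of payments with prices is in the spirit of \cite{AAP}, and the random estimation of the prices follows \cite{AK}.

\begin{algorithm}\label{al:inner}
The inputs are two vectors $e$ and $p$ in $[0,+\infty[^{\MM}$.
\begin{itemize}
\item[\ding{192}] Set $w^{(0)}=P^{(0)}=0\in\RR^{\MM}$. For $m\in\MM$ and $t>0$, define
\[
W_m(t)=\min\Big\{1,\frac{q\,e_m}{(q+1)(p_m+t)}\Big\}^{q+1}.
\]
\item[\ding{193}] For $j=1,\ldots,R$:
\begin{itemize}
\item[a)] Let $B_{j-1}=\frac1{8R}\sum_mw^{(j-1)}_mb_mb_m^\top$. Draw new independent standard Gaussian vectors $\omega_1,\ldots,\omega_k$ in $\HH$, and compute
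\[
\xi^{(j)}_m=\frac5{2k}\sum_{r=1}^k\scal{b_m}{\mathcal T(B_{j-1})\omega_r}^2 .
\]
\item[b)] Set $P^{(j)}=P^{(j-1)}+\kappa\,\xi^{(j)}$ and $c_j=(1+1/\ell)^{j-1}/N$.
\item[c)] Set $w^{(j)}_m=\max\big\{w^{(j-1)}_m,\ \min\{c_j,W_m(P^{(j)}_m)\}\big\}$.
\end{itemize}
\item[\ding{194}] Set $w=w^{(R)}$ and $\lambda_m=w_m^{q/(q+1)}$. Let $\pi_m$ be the largest $t\in\,]0,P^{(R)}_m]$ such that $W_m(t)\ge w_m$. Return $(\lambda,w,\pi)$.
\end{itemize}
\end{algorithm}

The matrices $B_j$ are never formed: applying one of them takes one product with $A$ and one with $A^\top$. A call therefore uses $Rk(10\ell+1)$ products. The number $\pi_m$ has a closed form, obtained by inverting $W_m$.

We say that a call is \emph{accurate} if, at each round $j$ and for each $i$, the mean of the $k$ numbers $\scal{a_i}{\mathcal T(B_{j-1})\omega_r}^2$ lies between $\frac12$ and $\frac32$ times $\|\mathcal T(B_{j-1})a_i\|^2$. Given the past, the corresponding ratio is distributed as $\chi^2_k/k$. It falls outside $[\frac12,\frac32]$ with probability at most $2\exp(-k/32)$ \cite[Example~2.11]{Wain}. Hence, whatever its inputs, a call is accurate with probability at least $1-\delta/\overline n$.

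\begin{proposition}\label{p:inner}
Suppose that $\sum_me_m\le E$ and that the call is accurate. Then:
\begin{enumerate}
\item $\lambda_m$ attains the maximum in $\eta(e_m,p_m+\pi_m)$, and $w_m=\lambda_m^{1+1/q}$;
\item $\sum_mw_mb_mb_m^\top\preceq8q\ell^2\,\Id$;
\item $\sigma(\pi)\le\scal{w}{\pi}+\zeta$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i): For $j\ge1$, the prices $P^{(j)}_m$ are positive and nondecreasing in $j$. The function $W_m$ is continuous and nonincreasing. If $w_m=0$, then $\pi_m=P^{(R)}_m$. Otherwise, let $j$ be the last round at which the $m$-th weight increases. Then $W_m(P^{(j)}_m)\ge w_m$, so that $\pi_m$ exists and $\pi_m\ge P^{(j)}_m$.

Since $c_R\ge2^{q-1}/N\ge1$, we also have $W_m(P^{(R)}_m)\le w_m$. By continuity, $W_m(\pi_m)=w_m$. The formula for the maximizer in \eqref{e:eta} now gives (i).

(ii): We have just seen that $\pi_m\ge P^{(j)}_m$ at every round where the $m$-th weight increases. Furthermore, $W_m(\pi_m)=w_m$ implies $w_m\pi_m\le w_m^{1/(q+1)}\pi_m\le e_m$. Thus
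\begin{equation}\label{e:pay}
\sum_{j=1}^R\scal{w^{(j)}-w^{(j-1)}}{P^{(j)}}\le\scal{w}{\pi}\le E .
\end{equation}
Suppose that the $m$-th weight increases at a round $j\ge2$. Then
\[
W_m(P^{(j-1)}_m)\ge W_m(P^{(j)}_m)>w^{(j-1)}_m\ge\min\{c_{j-1},W_m(P^{(j-1)}_m)\}.
\]
This forces $w^{(j-1)}_m\ge c_{j-1}$, whence $w^{(j)}_m\le c_j\le(1+1/\ell)w^{(j-1)}_m$. Defining $B_R$ by the formula of Step \ding{193}a), and using $\sum_m\|b_m\|^2\le N$ for the first round, we get
\begin{equation}\label{e:incr}
0\preceq B_1-B_0\preceq\Id,\qquad0\preceq B_j-B_{j-1}\preceq B_{j-1}/\ell\quad(2\le j\le R).
\end{equation}

Let $Z_j=\tr\exp(B_j)$. We show by induction that
\begin{equation}\label{e:Z}
Z_j\le K+\frac1{4R\kappa}\sum_{r=1}^j\scal{w^{(r)}-w^{(r-1)}}{P^{(r)}}.
\end{equation}
By \eqref{e:pay}, this inequality implies $Z_j\le K+KE/\zeta\le\exp(\ell)$, and hence $B_j\preceq\ell\,\Id$. It holds for $j=0$. Assume it for $j-1$. Accuracy and \eqref{e:taylor} give
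\begin{equation}\label{e:xi}
\scal{b_m}{\exp(B_{j-1})b_m}\le\xi^{(j)}_m\le4\scal{b_m}{\exp(B_{j-1})b_m}.
\end{equation}
By \eqref{e:incr}, the matrix $X=B_j-B_{j-1}$ satisfies $0\preceq X\preceq\Id$, so that $\exp(X)\preceq\Id+2X$. The Golden--Thompson inequality states that $\tr\exp(B+X)\le\tr(\exp(B)\exp(X))$ for symmetric $B$ and $X$ \cite[Section~IX.3]{Bha}. Together with \eqref{e:xi} and $P^{(j)}\ge\kappa\xi^{(j)}$, it yields
\[
Z_j\le Z_{j-1}+2\,\tr\big(\exp(B_{j-1})X\big)\le Z_{j-1}+\frac{\scal{w^{(j)}-w^{(j-1)}}{P^{(j)}}}{4R\kappa}.
\]
This proves \eqref{e:Z}. In particular $B_R\preceq\ell\,\Id$, which is (ii).

(iii): Since $\pi\le P^{(R)}$, we deduce from \eqref{e:xi}, \eqref{e:sigma}, \eqref{e:Z} and \eqref{e:pay} that
\[
\sigma(\pi)\le\kappa\sum_{j=1}^R\sigma(\xi^{(j)})\le4\kappa\sum_{j=1}^RZ_{j-1}\le4R\kappa K+\scal{w}{\pi}=\zeta+\scal{w}{\pi}.\qedhere
\]
\end{proof}

\section{Proposed algorithm to minimize $f+g$}\label{sec:algo}

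We now insert Algorithm~\ref{al:inner} in the accelerated forward-backward scheme of Auslender and Teboulle \cite{AT}, in the form given by Tseng \cite{Tseng}.

\begin{algorithm}\label{al:main}
The inputs are $x_0,\beta,D,\varepsilon,\delta$, and the parameters are given by \eqref{e:param}.
\begin{itemize}
\item[\ding{192}] Set $n=0$, $v_0=x_0$, $p_0=0\in\RR^{\MM}$ and $s_0=0$.
\item[\ding{193}] Set $\tau_n=2/(n+2)$, $\gamma_n=(n+1)/(2L)$ and $y_n=(1-\tau_n)x_n+\tau_nv_n$.
\item[\ding{194}] Apply Algorithm~\ref{al:inner} to $(e_m(y_n))_m$ and $(1-\tau_n)p_n$. Call the result $(\lambda_n,w_n,\pi_n)$.
\item[\ding{195}] Compute $G_n=\nabla g_0(y_n)+\sum_m\lambda_{n,m}\nabla e_m(y_n)$ and
\[
v_{n+1}=\prox_{\gamma_nf}(v_n-\gamma_nG_n),\qquad x_{n+1}=(1-\tau_n)x_n+\tau_nv_{n+1}.
\]
\item[\ding{196}] With $d_n=x_{n+1}-y_n$, set
\begin{align*}
p_{n+1}&=(1-\tau_n)p_n+\pi_n+6q\,(\rho_m(d_n))_m,\\
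s_{n+1}&=(1-\tau_n)s_n+\scal{w_n}{\pi_n}+\zeta+12q\beta\|d_n\|^2 .
\end{align*}
\item[\ding{197}] Increment $n$. If $n<\overline n$ and $\|v_n-x_0\|\le2D$, go to \ding{193}. Otherwise return $\xh=x_n$ and $\widehat\Phi=\Phi_n$, where
\[
\Phi_n=f(x_n)+g_0(x_n)+\sum_m\eta(e_m(x_n),p_{n,m})+s_n .
\]
\end{itemize}
\end{algorithm}

We write $\Ot(X)$ for a quantity bounded by an absolute constant times
\begin{equation}\label{e:log}
X\,\ln^6\Big(\frac{NK}{\delta}\Big(2+\frac{\beta D^2+\Delta(x_0)}{\varepsilon}\Big)\Big).
\end{equation}
The \emph{cost} of a method is its number of evaluations of $\prox_{\gamma f}$ and of products with $A$ or $A^\top$.

\begin{theorem}\label{th:main}
In Problem~\ref{pb}, suppose that each $\psi_i$ is given with a scale of extensions and that the norms $\|a_i\|$ are known. Let $x_0\in\HH$, let $\beta,D,\varepsilon>0$ and let $\delta\in\,]0,1[$. Then:
\begin{enumerate}
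\item Algorithm~\ref{al:main} has cost $\Ot\big(1+D\sqrt{\beta/\varepsilon}\big)$;
\item with probability at least $1-\delta$, its output satisfies $\xh\in\dom f$ and
\begin{equation}\label{e:main}
f(\xh)+\sup_{\theta\in\Theta_\beta}g_\theta(\xh)\ \le\ \widehat\Phi\ \le\ \inf_{\|x-x_0\|\le D}h(x)+\varepsilon .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
(i): There are at most $\overline n=O(\ell^2(1+D\sqrt{\beta/\varepsilon}))$ iterations. Each uses one proximal step and $O(Rk\ell)$ products, where $R\le\ell^2$ and $k=O(\ell+\ln(1/\delta))$.

(ii): With probability at least $1-\delta$, all the calls in Step \ding{194} are accurate. We argue on this event. Since $\tau_0=1$, each $x_n$ with $n\ge1$ is a convex combination of $v_1,\ldots,v_n$, and thus lies in $\dom f$. By the stopping rule, every $y_n$ which is used satisfies $\|y_n-x_0\|\le2D$. Proposition~\ref{p:layers}(ii) gives $\Delta(y_n)\le E$, so that Proposition~\ref{p:inner} applies at each iteration.

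\emph{First inequality.} By induction, the sublinearity of $\sigma$, Proposition~\ref{p:inner}(iii) and \eqref{e:sigma} give $\sigma(p_n)\le s_n$. Proposition~\ref{p:eta}(i) then shows that $h_\beta(x_n)\le\Phi_n$.

\emph{Second inequality.} Fix $x\in\dom h$ with $\|x-x_0\|\le D$; if there is no such point, there is nothing to prove. Consider the affine function
\[
\mathcal A_n(z)=g_0(y_n)+\sum_m\lambda_{n,m}e_m(y_n)+\scal{G_n}{z-y_n}.
\]
By convexity, $\mathcal A_n\le g_0+\sum_m\lambda_{n,m}e_m$. From Proposition~\ref{p:layers}(i) and from \eqref{e:eta}, respectively, we get
\begin{equation}\label{e:minor}
\mathcal A_n(x)\le g(x),\qquad f(x_n)+\mathcal A_n(x_n)-\scal{w_n}{p_n}+s_n\le\Phi_n .
\end{equation}

For each $m$, apply Proposition~\ref{p:eta}(ii) with
\[
e=e_m(y_n),\quad e'=e_m(x_{n+1}),\quad p=(1-\tau_n)p_{n,m}+\pi_{n,m},\quad\rho=\rho_m(d_n)
\]
and $s=\scal{\nabla e_m(y_n)}{d_n}$. Its hypotheses hold by Propositions~\ref{p:layers}(ii) and~\ref{p:inner}(i). By Proposition~\ref{p:inner}(ii) and the inequality $5N\le2^q$, the remainders sum to at most $2q\beta(32q\ell^2+1)\|d_n\|^2$. Adding the descent inequality for $g_0$, we obtain
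\begin{multline*}
g_0(x_{n+1})+\sum_m\eta(e_m(x_{n+1}),p_{n+1,m})\\
\le\mathcal A_n(x_{n+1})-\scal{w_n}{(1-\tau_n)p_n+\pi_n}+\big(64q^2\ell^2+2q+\tfrac12\big)\beta\|d_n\|^2 .
\end{multline*}
When $f(x_{n+1})+s_{n+1}$ is added, the term $\scal{w_n}{\pi_n}$ cancels. Since $14q+\frac12\le q^2\ell^2$,
\[
\Phi_{n+1}\le(f+\mathcal A_n)(x_{n+1})+(1-\tau_n)\big(s_n-\scal{w_n}{p_n}\big)+\frac L2\|d_n\|^2+\zeta .
\]
Now $f+\mathcal A_n$ is convex, $d_n=\tau_n(v_{n+1}-v_n)$ and $L\tau_n\le1/\gamma_n$. With the second part of \eqref{e:minor}, this gives
\[
\Phi_{n+1}\le(1-\tau_n)\Phi_n+\tau_n\Big((f+\mathcal A_n)(v_{n+1})+\frac{\|v_{n+1}-v_n\|^2}{2\gamma_n}\Big)+\zeta,
\]
where the first term is absent when $n=0$. The point $v_{n+1}$ minimizes the strongly convex function $f+\mathcal A_n+\|\cdot-v_n\|^2/(2\gamma_n)$. By the first part of \eqref{e:minor}, the large parenthesis is therefore at most
\[
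h(x)+\frac{\|x-v_n\|^2-\|x-v_{n+1}\|^2}{2\gamma_n}.
\]
Subtract $h(x)$, multiply by $(n+1)(n+2)$, and sum over the iterations. For every $n\ge1$ reached by the algorithm, we find
\begin{equation}\label{e:final}
\Phi_n-h(x)\le\frac{2L\big(\|x-x_0\|^2-\|x-v_n\|^2\big)}{n(n+1)}+n\zeta .
\end{equation}
By \eqref{e:nzeta}, $n\zeta\le\varepsilon/2$. If the algorithm stops with $n=\overline n$, the fraction in \eqref{e:final} is at most $\varepsilon/2$. If it stops with $\|v_n-x_0\|>2D$, then $\|x-v_n\|>D$ and the fraction is negative. In both cases, $\widehat\Phi\le h(x)+\varepsilon$.
\end{proof}

\section{Application to a class of recovery problems}\label{sec:appli}

\subsection{Context}

In the restoration problems of \cite{CPP}, $x$ is a vector of frame coefficients and $A=TF^*$, where $T$ is a blur and $F^*$ a synthesis operator. The results below hold for any $A$.

We assume that $h$ has a minimizer $\xt\in\dom h$ with $\|\xt-x_0\|\le D$, and we set $\ut=A\xt$. Unless otherwise stated, every $\psi_i$ satisfies Assumption~\ref{as:psi}. The scales are those of Proposition~\ref{p:scale}. Conclusions about the output $\xh$ are understood to hold on the event \eqref{e:main}. Define
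\[
\widetilde\beta=\|\nabla^2g(\xt)\|,\qquad
\beta_\varepsilon=\sup\big\{\|\nabla^2g(x)\|\ \big|\ h(x)\le h(\xt)+2\varepsilon\big\}.
\]
Let $\widetilde\psi_i$ be the function with second derivative $\min\{\psi_i'',\psi_i''(\ut_i)\}$ which agrees with $\psi_i$ to first order at $\ut_i$. The ideal criterion of the introduction is
\[
\widetilde h=f+\sum_i\widetilde\psi_i(\scal{a_i}{\cdot})\le h .
\]
Since $g$ is differentiable near $\xt$, we have $-\nabla g(\xt)\in\partial f(\xt)$. Hence
\[
\mathcal E(x)=f(x)-f(\xt)+\scal{\nabla g(\xt)}{x-\xt}\ge0 .
\]
Let $\mathcal D_i$ and $\widetilde{\mathcal D}_i$ be obtained from $\psi_i$ and $\widetilde\psi_i$ by subtracting their common tangent at $\ut_i$. Both are nonnegative, and
\begin{equation}\label{e:breg}
h-h(\xt)=\mathcal E+\sum_i\mathcal D_i(\scal{a_i}{\cdot}),\qquad
\widetilde h-h(\xt)=\mathcal E+\sum_i\widetilde{\mathcal D}_i(\scal{a_i}{\cdot}).
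\end{equation}
In particular, $\xt$ minimizes $\widetilde h$.

\subsection{Bounds involving only the local curvature}

\begin{theorem}\label{th:local}
Suppose that every $\psi_i$ satisfies Assumption~\ref{as:psi}, and let $\xt$ be as above.
\begin{enumerate}
\item If $\beta>\widetilde\beta$, then $\widetilde h\le h_\beta$. Consequently, $\widetilde h(\xh)\le h(\xt)+\varepsilon$.
\item If $\beta>\beta_\varepsilon$, then $h(\xh)\le\widehat\Phi\le h(\xt)+\varepsilon$.
\item Suppose that $\beta_\varepsilon<+\infty$. For $j=0,1,\ldots$, run Algorithm~\ref{al:main} from $x_0$ with $\beta=2^j\varepsilon/D^2$ and failure probability $2^{-j-1}\delta$, until $h(\xh)\le\widehat\Phi$. With probability at least $1-\delta$, this procedure stops at a point such that $h(\xh)\le h(\xt)+\varepsilon$, at a total cost
\[
\Ot\big(1+D\sqrt{\beta_\varepsilon/\varepsilon}\big).
\]
Here \eqref{e:log} is evaluated with the last $\beta$ and failure probability, and the largest $\Delta(x_0)$ met.
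\end{enumerate}
\end{theorem}

\begin{proof}
(i): For small $t>0$, the caps $\theta_i=\psi_i''(\ut_i)+t$ belong to $\Theta_\beta$. By Proposition~\ref{p:scale}(i), $\psi_{i,\theta_i}$ agrees with $\widetilde\psi_i$ to first order at $\ut_i$, and its second derivative is not smaller. Thus $\widetilde h\le f+g_\theta\le h_\beta$.

(ii): Let $\Omega=\{h\le h(\xt)+2\varepsilon\}$. For $x\in\Omega$ and small $t>0$, the caps $\theta_i=\psi_i''(\scal{a_i}{x})+t$ belong to $\Theta_\beta$ and satisfy $g_\theta(x)=g(x)$. Hence $h_\beta=h$ on $\Omega$.

Suppose that $\xh\notin\Omega$. The segment $[\xt,\xh]$ lies in $\dom f$, so that $f$ is continuous on it. Each $\psi_i$ is lower semicontinuous with an open domain, and is therefore continuous from $\RR$ to $]-\infty,+\infty]$. Some point $x$ of the segment thus satisfies $h_\beta(x)=h(x)=h(\xt)+2\varepsilon$. This is impossible, because the convex function $h_\beta$ is at most $h(\xt)+\varepsilon$ at both endpoints. So $\xh\in\Omega$, and $h(\xh)=h_\beta(\xh)\le\widehat\Phi$.

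(iii): With probability at least $1-\delta$, \eqref{e:main} holds in every run. The test $h(\xh)\le\widehat\Phi$ then certifies that $h(\xh)\le h(\xt)+\varepsilon$. By (ii), it succeeds at the latest for the first $\beta>\beta_\varepsilon$. This value is at most $\max\{\varepsilon/D^2,2\beta_\varepsilon\}$, and the costs sum geometrically.
\end{proof}

The structure of $g$ cannot simply be dropped from this theorem. The next example, a variant of the classical resisting oracle \cite{NY}, shows that convexity and smoothness on the sublevel set do not allow a deterministic black-box method to accelerate.

\begin{example}\label{ex:bb}
Let $n\ge1$, $\varepsilon=1/(20(n+1))$ and $f=\iota_C$, where $C$ is the unit ball of $\RR^{2n+2}$. Consider a deterministic method which receives the value and a subgradient of $g$ at $n$ points of $C$ and returns a point of $C$. There is a finite convex function $g$, with $\min_Cg=0$ and $\nabla^2g=\Id$ on $\{g\le2\varepsilon\}$, for which the returned point satisfies $g\ge3$ (see Appendix~\ref{ap}). Such methods thus need a number of calls of order at least $\beta_\varepsilon D^2/\varepsilon$.
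\end{example}

\subsection{First example: Poisson noise}

For observations $z_i>0$ and scaling parameters $\alpha_i>0$, let
\[
\psi_i(\upsilon)=\alpha_i\upsilon-z_i+z_i\ln\frac{z_i}{\alpha_i\upsilon}\quad(\upsilon>0),
\qquad\text{so that}\quad\widetilde\beta=\Big\|\sum_i\frac{z_i}{\ut_i^2}\,a_ia_i^\top\Big\|.
\]
As in \cite{CPP}, we suppose that the constraints make the intensities nonnegative. Zero observations then contribute linear terms, which can be included in $f$. For this model, the Hessian at the single point $\xt$ controls the original criterion.

\begin{proposition}\label{p:poisson}
Suppose that $A(\dom f)\subset[0,+\infty[^N$ and $x_0\in\dom h$. Let $c\ge1$ and $\Gamma\ge\varepsilon$ be such that $\ut\le cAx_0$ componentwise and $h(x_0)-h(\xt)\le\Gamma$.
\begin{enumerate}
\item For every $\beta$, $\Delta(x_0)\le\frac12\ln(2N)\sum_iz_i$.
\item If $\beta>\widetilde\beta$, the point $x'=\xh+(\varepsilon/\Gamma)(x_0-\xh)$ satisfies
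\[
h(x')-h(\xt)\le\varepsilon',\qquad\text{where}\quad\varepsilon'=2\varepsilon\big(1+2\ln(c\Gamma/\varepsilon)\big).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(i): The difference $\psi_{i,\theta_{i,J}}-\psi_{i,\theta_{i,0}}$ is convex and vanishes near $+\infty$, so that it is nonincreasing. Its value at $\scal{a_i}{x_0}>0$ is thus at most its value at $0$. The parabolic part of $\psi_{i,\theta}$ starts at $\sqrt{z_i/\theta}$, which gives $\psi_{i,\theta}(0)=\frac12z_i\ln\theta$ up to a constant independent of $\theta$. Finally, $\theta_{i,J}/\theta_{i,0}<2N$.

(ii): By convexity and Theorem~\ref{th:local}(i), $\widetilde h(x')-h(\xt)\le2\varepsilon$. Fix $i$ and let $r=\scal{a_i}{x'}/\ut_i$. Since $A\xh\ge0$, we have $r\ge\varepsilon/(c\Gamma)$. If $r\ge1$, then $\mathcal D_i(r\ut_i)=\widetilde{\mathcal D}_i(r\ut_i)$. If $r<1$, then $\widetilde{\mathcal D}_i(r\ut_i)=z_i(1-r)^2/2$, while
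\[
\mathcal D_i(r\ut_i)=z_i\sum_{j\ge2}\frac{(1-r)^j}{j}\le z_i(1-r)^2\Big(\frac12+\ln\frac1r\Big).
\]
The result follows from \eqref{e:breg}.
\end{proof}

\begin{remark}\
\begin{enumerate}
\item The constant $\widetilde\beta$ need not be known. One can double $\beta$ as in Theorem~\ref{th:local}(iii) until $h(x')\le\widehat\Phi+\varepsilon'$. This test certifies the accuracy $\varepsilon+\varepsilon'$. It succeeds once $\beta>\widetilde\beta$, since then $\widehat\Phi\ge\widetilde h(\xh)\ge h(\xt)$.
\item The smallest common cap which leaves the data term unchanged at $\xt$ is $\overline\theta=\max_i\psi_i''(\ut_i)$. The corresponding constant in \cite{CPP} is $\overline\theta\|A\|^2$, which is never smaller than $\widetilde\beta$. The ratio can be of order $N$ even for rows of equal norm. For $K=1$, $a_i\equiv1$ and $z=(N,1,\ldots,1)$, it equals $N^2/(2N-1)$.
\end{enumerate}
\end{remark}

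\subsection{Second example: signal-dependent Gaussian noise}

The other data term of \cite{CPP} is $\psi_i(\upsilon)=\alpha_i(\upsilon-z_i)^2/\upsilon$ for $\upsilon>0$, where $\alpha_i>0$ and $z_i\ne0$.

\begin{proposition}
Let $\beta>\widetilde\beta$ and $r_i=\scal{a_i}{\xh}/\ut_i$. Then
\[
\sum_i\frac{\alpha_iz_i^2}{\ut_i}\,\frac{(1-r_i)^2}{\max\{1,r_i\}}\le\varepsilon .
\]
If, in addition, $\varepsilon\le\min_i\alpha_iz_i^2/(4\ut_i)$, then $h(\xh)\le h(\xt)+2\varepsilon$.
\end{proposition}

\begin{proof}
The $i$-th term of the sum equals $\widetilde{\mathcal D}_i(r_i\ut_i)$. The first claim thus follows from Theorem~\ref{th:local}(i) and \eqref{e:breg}. Under the additional condition, it forces $r_i\ge1/2$ for all $i$. Then
\[
\mathcal D_i(r_i\ut_i)=\frac{\alpha_iz_i^2}{\ut_i}\,\frac{(1-r_i)^2}{r_i}\le2\widetilde{\mathcal D}_i(r_i\ut_i),
\]
and \eqref{e:breg} gives the second claim.
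\end{proof}

\subsection{Range constraints}

The operator $\prox_{f+\iota_C}$ is often hard to compute, for instance when $C$ bounds the pixel values and $f$ acts on frame coefficients. Such constraints can instead be appended to $A$ as additional rows. The cost then depends, up to logarithms, only on those which carry a multiplier.

In this subsection, Assumption~\ref{as:psi} holds for $i$ in a possibly empty set $\II$. For $i\notin\II$, $\psi_i=\iota_{C_i}$, where $C_i$ is a nonempty closed interval. The sums defining $\widetilde\beta$ and $\widetilde h$ are restricted to $\II$. We denote by $A_S$ the submatrix of $A$ with rows in $S$.

\begin{proposition}\label{p:constr}
Suppose that there are multipliers $\nu_i\in\partial\iota_{C_i}(\ut_i)$, $i\notin\II$, such that $-\sum_{i\notin\II}\nu_ia_i\in\partial\widetilde h(\xt)$. Let $S$ be their support. Let $Y,M>0$ satisfy $\|\nu\|\le Y$ and $\|A_S\|\le M$, and take $\beta>\widetilde\beta+M^2Y^2/\varepsilon$. Then $|\widetilde h(\xh)-h(\xt)|\le3\varepsilon$. Moreover, every set $S'$ of constraints with $\|A_{S'}\|\le M$ satisfies
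\[
\Big(\sum_{i\in S'}d_{C_i}^2(\scal{a_i}{\xh})\Big)^{1/2}\le\frac{3\varepsilon}{Y}.
\]
\end{proposition}

\begin{proof}
Let $V$ be the largest value of the left-hand side, attained at $S'$. Take the caps $\psi_i''(\ut_i)$ on $\II$, $Y^2/\varepsilon$ on $S'$ and $0$ elsewhere, all increased by a small $t>0$. They belong to $\Theta_\beta$, so that \eqref{e:main} gives
\[
\widetilde h(\xh)+\frac{Y^2V^2}{2\varepsilon}\le h(\xt)+\varepsilon .
\]
On the other hand,
\[
\widetilde h(\xh)\ge h(\xt)-\sum_{i\in S}\nu_i\scal{a_i}{\xh-\xt}\ge h(\xt)-\sum_{i\in S}|\nu_i|\,d_{C_i}(\scal{a_i}{\xh})\ge h(\xt)-YV .
\]
Hence $r=YV/\varepsilon$ satisfies $r^2/2-r\le1$, so that $r\le3$. Both claims follow.
\end{proof}

For $\beta$ of the indicated order, the cost is $\Ot(1+D(\widetilde\beta/\varepsilon)^{1/2}+MYD/\varepsilon)$. Euclidean smoothing and primal-dual bounds \cite{Nes,CP} have the norm of the whole constraint matrix in place of $M$. They do, however, control the Euclidean norm of all the violations, which is a stronger measure of feasibility.

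\subsection{Restarts and condition numbers}

\begin{proposition}\label{p:restart}
In the setting of Theorem~\ref{th:main}, suppose that, for some $\mu>0$,
\begin{equation}\label{e:growth}
(\forall x\in\HH)\qquad h_\beta(x)\ge h(\xt)+\frac\mu2\|x-\xt\|^2 .
\end{equation}
Given $\beta$, $\mu$ and an integer $t\ge1$, a point within distance $2^{-t}D$ of $\xt$ can be found with probability at least $1-\delta$, at cost $t\,\Ot(1+\sqrt{\beta/\mu})$. Here \eqref{e:log} is evaluated with $\varepsilon=4^{-t}\mu D^2$ and $\delta/t$. Condition \eqref{e:growth} holds in each of the following cases.
\begin{enumerate}
\item Every $\psi_i$ satisfies Assumption~\ref{as:psi}, $f$ is strongly convex with modulus $\mu$, and $\beta>\widetilde\beta$.
\item $\psi_i=|\cdot-z_i|^p$ with $p\ge2$, $\beta>\widetilde\beta$, and $\nabla^2g(\xt)\succeq12p\mu\,\Id$.
\item $f=0$, $\psi_i=\iota_{\{z_i\}}$, $A\xt=z$, $\beta=1$, and there is $\theta\in\,]0,+\infty[^N$ such that $\sum_i\theta_ia_ia_i^\top$ has condition number at most $1/\mu$.
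\end{enumerate}
\end{proposition}

\begin{proof}
For $j=0,\ldots,t-1$, run Algorithm~\ref{al:main} from the previous output, with radius $D_j=2^{-j}D$, accuracy $\mu D_j^2/8$ and failure probability $\delta/t$. By \eqref{e:main} and \eqref{e:growth}, the new output is within $D_j/2$ of $\xt$. All the starting points are then within $2D$ of $x_0$. By Proposition~\ref{p:layers}(ii), $\Delta$ is at most $2\Delta(x_0)+16N\beta D^2$ at these points. This gives the cost.

(i): The function $\widetilde h\le h_\beta$ is strongly convex with modulus $\mu$ and is minimized at $\xt$.

(ii): Fix $i$, and let $r=\ut_i-z_i$ and $\theta=\psi_i''(\ut_i)$. For $d\in\RR$,
\[
\widetilde{\mathcal D}_i(\ut_i+d)=d^2\int_0^1(1-s)\min\{\theta,\psi_i''(\ut_i+sd)\}\,ds .
\]
If $|d|\le4|r|$, then $|r+sd|\ge(1-1/p)|r|$ for $s\le1/(4p)$. On that interval, the minimum is at least $(1-1/p)^{p-2}\theta\ge\theta/3$. If $|d|>4|r|$, the minimum equals $\theta$ for $s\ge1/2$. In both cases, $\widetilde{\mathcal D}_i(\ut_i+d)\ge\theta d^2/(24p)$. It remains to sum over $i$ and to use \eqref{e:breg} and Theorem~\ref{th:local}(i).

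(iii): Rescale $\theta$ so that $\mu\,\Id\preceq\sum_i\theta_ia_ia_i^\top\preceq\Id$. Then $\theta\in\Theta_1$ and $g_\theta(x)=\frac12\sum_i\theta_i\scal{a_i}{x-\xt}^2$.
\end{proof}

\begin{remark}\
\begin{enumerate}
\item Let $\chi$ be the condition number of the Hessian at the solution of an $\ell^p$ regression problem. Given its extreme eigenvalues up to constant factors, case (ii) solves the problem from any starting point at cost $\Ot(\sqrt{p\chi})$ per halving of the distance.
\item Case (iii) solves a consistent linear system of full column rank at cost $\Ot(\sqrt\chi)$ per halving. Here $\chi$ is any known number larger than the best condition number of $A^\top\mathrm{diag}(\theta)A$ over all positive $\theta$. In this case $\Delta(x_0)\le ND^2$, so that the conditioning of $A$ itself does not even enter the logarithm. The best earlier bound that we know of is of order $\chi^{3/2}$ up to logarithms, and is obtained by first computing a good $\theta$ \cite{JLMSST}. Algorithm~\ref{al:main} does not compute such a scaling.
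\end{enumerate}
\end{remark}

\section{Conclusion}

Two results have been obtained in this paper.

The first is that a single nested iteration competes with all the quadratic extensions whose caps satisfy a given spectral bound. Up to logarithmic factors, its cost is the accelerated bound for one of them.

The second concerns data terms satisfying Assumption~\ref{as:psi}. For these terms, the global cost is governed by the Hessian on a small sublevel set. For Poisson data with nonnegative intensities, it is governed by the Hessian at the solution. At the level of complexity bounds, this removes the need to tune the extension parameter of \cite{CPP}.

Some limitations remain. The method is randomized and assumes exact proximity operators. Its logarithmic factors are large, and it has not been tested numerically. Assumption~\ref{as:psi} also excludes losses whose curvature peaks at an interior point, such as the logistic and Huber losses. We do not know whether a deterministic method can attain the bound of Theorem~\ref{th:main}.

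\appendix
\section{Study of Example \ref{ex:bb}}\label{ap}

Let $\gamma=(n+1)^{-1/2}$. For orthonormal vectors $c_1,\ldots,c_{n+1}$, set $\xt=\gamma\sum_jc_j\in C$ and
\[
g(x)=\max\Big\{\frac12\|x-\xt\|^2,\ \max_{1\le j\le n+1}\Big(3-\frac6\gamma\scal{c_j}{x}\Big)\Big\}.
\]
On the open ball $\|x-\xt\|<\gamma/2$, all the affine pieces are negative, so that $g=\frac12\|\cdot-\xt\|^2$ there. This ball contains $\{g\le2\varepsilon\}$, because $2\varepsilon=\gamma^2/10$.

Let $x_1,\ldots,x_n$ be the queries and let $x_{n+1}$ be the output. Once $x_t$ is known, choose a unit vector $c_t$ orthogonal to $x_1,\ldots,x_t$ and to $c_1,\ldots,c_{t-1}$. This is possible in dimension $2n+2$. At $x_t$, all the affine pieces with $j\ge t$ equal $3$, whereas the quadratic piece is at most $2$. The value $g(x_t)$ and the gradient of the first maximal affine piece therefore depend only on $c_1,\ldots,c_t$. The oracle can return them before the later vectors are chosen. Finally, $\scal{c_{n+1}}{x_{n+1}}=0$ gives $g(x_{n+1})\ge3$.

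\end{document}
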